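# Coincidence conditions for proper solutions of convex vector equilibrium problems in finitely many variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many decision variables are needed to distinguish the globally efficient, Henig efficient and superefficient solutions of a cone-convex vector equilibrium problem with constraints. We consider solutions in the relative interior of a finite dimensional domain. The criteria take values in a Banach space $Y$ ordered by a closed convex cone with a base. We characterize the cones for which the three kinds of solution always coincide. Among the cones with a base, they include the positive cones of Banach lattices and $C^*$-algebras, all cones with a bounded base, and all normal cones when $Y$ contains no copy of $c_0$. If $Y$ contains $c_0$, then for every $m$ there are a normal cone and a base for which global and Henig efficiency coincide in fewer than $m$ variables and differ in $m$ variables. As an application, we obtain a multiplier rule for superefficient solutions which needs no bounded base.

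*Keywords:* Vector equilibrium problems; Globally efficient solution; Henig efficient solution; Superefficient solution; Faces of the dual cone

## 1. Introduction

Let $X$ and $Z$ be real Hausdorff topological vector spaces. Let $Y$ be a real Hausdorff locally convex space, ordered by a closed convex pointed cone $C\neq\{0\}$ which has a base. We are given a nonempty convex set $X_0\subset X$, a closed convex pointed cone $K\subset Z$ with nonempty interior, and mappings $g:X_0\to Z$ and $F:X_0\times X_0\to Y$. Put

$$A=\{x\in X_0:\ g(x)\in K\}.$$

The vector equilibrium problem with constraints (VEPC) asks for $x\in A$ such that no $F(x,y)$, $y\in A$, is negative, in a sense that depends on the solution concept. The choice $F(x,y)=f(y)-f(x)$ gives the vector optimization problem with constraints (VOPC).

Under convexity and a Slater condition, Gong [1] characterized the globally efficient solutions, the Henig efficient solutions for a base $B$, and the superefficient solutions by a single Lagrangian condition. The three cases differ in the set containing the multiplier. This set is $C^\sharp$, $C^\Delta(B)$ and $\operatorname{int}C^*$, respectively, and the last case requires a bounded base. Further conditions of this kind are given in [2,3].

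These concepts go back to Henig [4] and to Borwein and Zhuang [5], and their relations were studied in [5–8]. The coincidence theorems known to us restrict the base. Henig efficiency and superefficiency agree when the base is bounded [5,7,8]. When it is weakly compact, $C^\sharp=C^\Delta(B)$, so all three concepts agree for convex problems by [1]; see also [9, Theorem 3.9] for Benson efficiency under this hypothesis. Without a bounded base, superefficient points may fail to exist [10]. The positive cones of $L^2[0,1]$ and $C[0,1]$ have no bounded base.

In the closing example of [1] the three solution sets are equal. That example has two criteria, but it also has only one variable. This suggests a question which we have not found in the literature: *if there are infinitely many criteria, how many decision variables are needed to tell the three concepts apart?*

We answer it under the assumptions of [1], for $Y$ a Banach space and for solutions in the relative interior of a finite dimensional $X_0$. Such solutions may lie on the boundary of $A$.

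- The three concepts coincide for all such problems and all bases if and only if $C$ is normal and has a property (M) concerning monotone sequences. If this fails, one variable already separates global efficiency from superefficiency (Theorem 3.2).
- The condition holds for Banach lattices, for $C^*$-algebras, for cones with a bounded base, and for all normal cones in spaces not containing $c_0$ (Proposition 3.1).
- If $Y$ contains $c_0$, the least number of variables separating global efficiency from Henig efficiency for a fixed base can be any positive integer, even for normal cones (Theorem 3.3).

Examples 4.2 and 4.3 show that neither the finite dimension nor the restriction to the relative interior can be removed.

The proofs study the face of $C^*$ generated by the multipliers. They borrow the ideas of facial reduction [11] and lexicographic differentiation [12]. Condition (ii) of Theorem 3.1 is modelled on the dual description of superefficiency in [5]. Condition (iii) is a trade-off bound in the spirit of Geoffrion [13] and Engau [14]. The vector subgradients of Zowe [15] and Borwein [16] are a related tool, but they need not exist in our setting (Example 4.1).

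## 2. Preliminaries and definitions

We write $v\le w$ for $w-v\in C$. A *base* of $C$ is a convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. Let $C^*$ be the dual cone, and put

$$C^\sharp=\{y^*\in Y^*:\ y^*>0\text{ on }C\setminus\{0\}\},\qquad C^\Delta(B)=\{y^*\in Y^*:\ \inf y^*(B)>0\}.$$

Then $\emptyset\ne C^\Delta(B)\subset C^\sharp$. Each $u^*\in C^\sharp$ defines a base $B(u^*)=\{c\in C:u^*(c)=1\}$, and $y^*\in C^\Delta(B(u^*))$ if and only if $y^*-tu^*\in C^*$ for some $t>0$.

The cone $C$ is *normal* if $0$ has a base of neighborhoods $V$ with $V=(V+C)\cap(V-C)$. In a Banach space this holds if and only if there is a constant $M$ such that $0\le c\le u$ implies $\|c\|\le M\|u\|$. It is also equivalent to $Y^*=C^*-C^*$; see [17].

A *face* of $C^*$ is a convex subcone $\Phi$ containing $0$ such that $u^*,w^*\in C^*$ and $u^*+w^*\in\Phi$ imply $u^*,w^*\in\Phi$. The lexicographic order on $\mathbb R^r$ is denoted by $\preceq$.

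**Definition 2.1.** (See [1].) Let $x\in A$ and $F(x,A)=\{F(x,y):y\in A\}$.

(i) $x$ is *globally efficient* if $F(x,A)\cap(-H\setminus\{0\})=\emptyset$ for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$.

(ii) $x$ is *Henig efficient* for the base $B$ if $F(x,A)\cap(-\operatorname{int}\operatorname{cone}(B+U))=\emptyset$ for some convex neighborhood $U$ of $0$ with $0\notin\operatorname{cl}(B+U)$.

(iii) $x$ is *superefficient* if for every neighborhood $V$ of $0$ there is a neighborhood $U$ of $0$ with $\operatorname{cone}(F(x,A))\cap(U-C)\subset V$.

The three solution sets are denoted by $V_G$, $V_H(B)$ and $V_S$.

A mapping $f$ is *$C$-convex* if $f(ty+(1-t)y')\le tf(y)+(1-t)f(y')$ for $t\in[0,1]$. We use the assumption of [1]:

**(A)** For every $x\in X_0$, $F(x,x)=0$ and $F(x,\cdot)$ is $C$-convex. The mapping $-g$ is $K$-convex, and $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_0$.

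Unconstrained problems are included by taking $K=\mathbb R_+$ and $g\equiv1$. For $x\in A$ put

$$N(x)=\{y^*\in C^*:\ y^*(F(x,y))\ge0\text{ for all }y\in A\},$$

$$\Phi(x)=\{u^*\in C^*:\ u^*+w^*\in N(x)\text{ for some }w^*\in C^*\}.$$

Thus $\Phi(x)$ is the smallest face of $C^*$ containing $N(x)$.

**Lemma 2.1.** *Let* (A) *hold and let $x\in A$.*

(i) *$x\in V_G$ if and only if $\Phi(x)\cap C^\sharp\ne\emptyset$.*

(ii) *$x\in V_H(B)$ if and only if $\Phi(x)\cap C^\Delta(B)\neq\emptyset$. In particular, $x\in V_H(B(u^*))$ if and only if $u^*\in\Phi(x)$.*

(iii) *$V_S\subset V_H(B)\subset V_G$ for every base $B$.*

**Proof.** Theorems 3.3 and 3.2 of [1], applied to the unconstrained problem on $A$, say that $x\in V_G$ if and only if $N(x)$ meets $C^\sharp$, and that $x\in V_H(B)$ if and only if $N(x)$ meets $C^\Delta(B)$. Both $C^\sharp$ and $C^\Delta(B)$ are stable under addition of elements of $C^*$. This gives (i), (ii) and the second inclusion in (iii).

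Let $x\in V_S$. Choose $u^*\in Y^*$ with $u^*\ge3$ on $B$, and put $V=\{v:|u^*(v)|<1\}$. Take a convex symmetric $U\subset V$ as in Definition 2.1(iii). No point of $-(B+U)$ lies in $V$, and $-(B+U)\subset U-C$. So $\operatorname{cone}(F(x,A))$ misses $-(B+U)$, and $x\in V_H(B)$. □

## 3. Coincidence conditions

Until the end of the proof of Theorem 3.1, we assume that (A) holds, that the affine dimension $n=\dim X_0$ is finite, and that $x\in A\cap\operatorname{ri}X_0$. Equip $E=\operatorname{span}(X_0-x)$ with an inner product. Put $W=\operatorname{ri}X_0-x$ and $f_x(h)=F(x,x+h)$.

For $y^*\in C^*$, let $S(y^*)\subset E$ be the subdifferential of the convex function $y^*\circ f_x$ at $0$. Let $\nu\subset E$ be the normal cone to $A$ at $x$. By [18, §23], $S(y^*)$ is nonempty, compact and convex, and its support function is the directional derivative of $y^*\circ f_x$ at $0$. Moreover, $S$ is additive and positively homogeneous, and

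$$y^*\in N(x)\iff 0\in S(y^*)+\nu. \tag{1}$$

Hence

$$D=\nu+\bigcup_{y^*\in C^*}S(y^*)$$

is a convex cone. Put $L=D\cap(-D)$.

**Lemma 3.1.** (i) *The face $\Phi(x)$ is weak\* closed, and*

$$\Phi(x)=\{u^*\in C^*:S(u^*)\cap L\neq\emptyset\}=\{u^*\in C^*:u^*(f_x(h))\ge0\text{ for all }h\in W\cap L^\perp\}. \tag{2}$$

(ii) *There are $r\le n$ and orthonormal vectors $d_1,\dots,d_r\in E$ such that the mapping*

$$\ell(y^*)=\operatorname{lexmax}\{(\langle\xi,d_1\rangle,\dots,\langle\xi,d_r\rangle):\ \xi\in S(y^*)\}$$

*is additive and positively homogeneous on $C^*$, satisfies $\ell\preceq0$, and has zero set $\Phi(x)$.*

**Proof.** (i) By (1) and additivity, $u^*\in\Phi(x)$ if and only if $S(u^*)$ meets $-D$. Since $S(u^*)\subset D$, this means that $S(u^*)$ meets $L$. The latter is the optimality condition for $0$ to minimize $u^*\circ f_x$ on $W\cap L^\perp$. This proves (2), and the last set in (2) is weak\* closed.

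(ii) The orthogonal projection of $D$ on $L^\perp$ is the pointed convex cone $D'=D\cap L^\perp$. If $L^\perp\neq\{0\}$, then $D'\ne L^\perp$, so there is a unit vector $d_1\in L^\perp$ with $\langle\xi,d_1\rangle\le0$ on $D'$. Repeat this with $D'\cap d_1^\perp$ in $L^\perp\cap d_1^\perp$, and continue. We obtain an orthonormal basis $d_1,\dots,d_r$ of $L^\perp$ in which every element of $D'$ is $\preceq0$.

Therefore $\ell\preceq0$, and $\ell(y^*)=0$ exactly when $S(y^*)$ meets $L$. Finally, the lexicographic maximum of a sum of compact sets is the sum of their lexicographic maxima. □

The first theorem shows that Henig efficiency for all bases is certified by $n+1$ scalar criteria.

**Theorem 3.1.** *Let* (A) *hold, let $\dim X_0=n<\infty$, and let $x\in A\cap\operatorname{ri}X_0$. The following are equivalent.*

(i) *$x\in V_H(B)$ for every base $B$.*

(ii) *$\Phi(x)=C^*$.*

(iii) *There are $w_0^*,\dots,w_n^*\in C^*$ and a polytope $P\subset Y$ containing $0$ such that, with $\rho=\max_iw_i^*$,*

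$$\rho(F(x,y))\ge0\quad\text{and}\quad F(x,y)\in C+\rho(F(x,y))P\qquad\text{for all }y\in A. \tag{3}$$

*If $C$ is normal, these conditions are also equivalent to $x\in V_S$.*

**Proof.** The case $n=0$ is trivial, so let $n\ge1$. By Lemma 2.1(ii), condition (ii) implies (i), and (i) implies $C^\sharp\subset\Phi(x)$. Since $C^*+C^\sharp\subset C^\sharp$ and $\Phi(x)$ is a face, (i) implies (ii).

Assume (ii). Choose $\eta_0,\dots,\eta_n\in L$ whose convex hull contains the unit ball of $L$. Choose $w_i^*\in C^*$ with $\eta_i\in S(w_i^*)+\nu$. For $h\in A-x$ we have $w_i^*(f_x(h))\ge\langle\eta_i,h\rangle$. Hence

$$\rho(f_x(h))\ge|h_L|, \tag{4}$$

where $h_L$ is the orthogonal projection of $h$ on $L$.

Take an orthonormal basis $e_1,\dots,e_n$ of $E$ and $\delta>0$ with $\pm\delta e_i\in W$. Let $P$ be the symmetric convex hull of the $2n$ points $\sqrt n\,\delta^{-1}f_x(\pm\delta e_i)$. The subgradient inequality at $\pm\delta e_i$ gives $|\xi|\le\max u^*(P)$ for all $u^*\in C^*$ and $\xi\in S(u^*)$. By (ii) and (2), we may take $\xi\in S(u^*)\cap L$. Then (4) yields

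$$u^*(f_x(h))\ge\langle\xi,h_L\rangle\ge\rho(f_x(h))\min u^*(P)\qquad\text{for all }u^*\in C^*.$$

The set $C+\rho(f_x(h))P$ is closed and convex, so the separation theorem gives (3).

Assume (iii). Let $u^*\in C^*$ and $\kappa=-\min u^*(P)\ge0$. By (3),

$$\max_i\,(u^*+\kappa w_i^*)(F(x,y))\ge0\qquad\text{for all }y\in A.$$

By the convex theorem of the alternative [18, Theorem 21.1], some convex combination of the functionals $u^*+\kappa w_i^*$ lies in $N(x)$. Thus $u^*\in\Phi(x)$, and (ii) holds.

Finally, let $C$ be normal and assume (iii). Let $V=(V+C)\cap(V-C)$ be a neighborhood of $0$. Choose $\varepsilon>0$ with $\varepsilon P\subset V$, and put $U=\{v\in V:\rho(v)<\varepsilon\}$. If $v\in\operatorname{cone}(F(x,A))\cap(U-C)$, then $0\le\rho(v)<\varepsilon$, so $v\in C+V$ by (3). Also $v\in V-C$. Hence $v\in V$, and $x\in V_S$. Conversely, $x\in V_S$ implies (i) by Lemma 2.1(iii). □

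From now on $Y$ is a Banach space.

**Definition 3.1.** The cone $C$ has *property* (M) if the following holds. Whenever $v_1\ge v_2\ge\cdots\ge\underline v$ in $Y$ and

$$\phi(y^*):=\lim_ky^*(v_k)\le0\qquad\text{for all }y^*\in C^*, \tag{5}$$

either $\phi=0$ on all of $C^*$, or $\phi<0$ on all of $C^\sharp$.

**Theorem 3.2.** *Let $Y$ be a Banach space. The following are equivalent.*

(i) *$C$ has property* (M).

(ii) *For every VEPC satisfying* (A) *with $\dim X_0<\infty$, and every base $B$, we have $V_G\cap\operatorname{ri}X_0\subset V_H(B)$.*

(iii) *For every unconstrained VOPC with a continuous $C$-convex objective $f:\mathbb R\to Y$, and every base $B$, we have $V_G\subset V_H(B)$.*

*Moreover, $V_G\cap\operatorname{ri}X_0\subset V_S$ holds for all the problems in* (ii)*, or equivalently for all those in* (iii)*, if and only if $C$ is normal and has property* (M).

**Proof.** Assume (i), and let $x\in V_G\cap\operatorname{ri}X_0$. By Theorem 3.1, we must show that $\Phi(x)=C^*$. Suppose not. Take $\ell=(\ell_1,\dots,\ell_r)$ from Lemma 3.1, and let $j$ be the first index with $\ell_j\not\equiv0$.

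The function $\phi=\ell_j$ is additive, nonpositive and not identically zero on $C^*$. By Lemma 2.1(i), it vanishes at some point of $C^\sharp$. We shall contradict (M) by representing $\phi$ as in (5).

Put $G=\operatorname{span}\{d_1,\dots,d_{j-1}\}$ and

$$\Sigma=\{t^{-1}f_x(h):\ t>0,\ h\in W\cap(td_j+G)\}.$$

For $y^*\in C^*$, the minimax theorem [18, Corollary 37.3.2] gives

$$\inf y^*(\Sigma)=\inf_{a\in G}\max_{\xi\in S(y^*)}\langle\xi,d_j+a\rangle=\max_{\xi\in S(y^*)\cap G^\perp}\langle\xi,d_j\rangle=\phi(y^*). \tag{6}$$

The last equality holds because $\ell_1(y^*)=\dots=\ell_{j-1}(y^*)=0$.

Every convex combination of two points of $\Sigma$ dominates a point of $\Sigma$. Indeed, given admissible pairs $(t_1,h_1)$, $(t_2,h_2)$ and $\theta\in[0,1]$, define

$$\frac1t=\frac\theta{t_1}+\frac{1-\theta}{t_2},\qquad h=\frac{t\theta}{t_1}h_1+\frac{t(1-\theta)}{t_2}h_2.$$

Then $(t,h)$ is admissible, and the $C$-convexity of $f_x$ gives the required inequality. Consequently

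$$\Gamma=\{(z+c,z+c'):\ z\in\Sigma,\ c,c'\in C\}$$

is convex. We claim that

$$\Sigma\times\Sigma\subset\operatorname{cl}\Gamma. \tag{7}$$

Otherwise some $(z,z')\in\Sigma\times\Sigma$ is strictly separated from $\Gamma$ by a pair $(y^*,w^*)$, which must lie in $C^*\times C^*$. By (6),

$$y^*(z)+w^*(z')<\phi(y^*+w^*)=\phi(y^*)+\phi(w^*)\le y^*(z)+w^*(z').$$

This is impossible, so (7) holds.

Each $y^*\circ f_x$, $y^*\in C^*$, is continuous on $W$. A countable dense set of admissible pairs $(t,h)$ therefore gives a countable subset of $\Sigma$ with the same infima (6). List it as $(s_k)$, with every element occurring infinitely often. Put $z_1=s_1$. Using (7), choose recursively $z_{k+1}\in\Sigma$ and $u_k,u_k'\in Y$ of norm less than $2^{-k}$ such that

$$z_{k+1}\le z_k+u_k,\qquad z_{k+1}\le s_k+u_k'.$$

Put $v_k=z_k+\sum_{i\ge k}u_i$. Then $v_{k+1}\le v_k$ and $\|v_k-z_k\|\to0$. For $y^*\in C^*$, the limit of $y^*(v_k)$ is at least $\phi(y^*)$ and at most every $y^*(s_i)$. So it equals $\phi(y^*)$.

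It remains to find a lower bound. Choose $\delta>0$ with $-\delta d_j\in W$, and put $\underline v=-\delta^{-1}f_x(-\delta d_j)$. The subgradient inequality gives $y^*(\underline v)\le\phi(y^*)\le y^*(v_k)$ for all $y^*\in C^*$. Since $C$ is closed, $\underline v\le v_k$. This contradicts (M), and (ii) follows.

Clearly (ii) implies (iii). Suppose now that (M) fails for $(v_k)$ and $\underline v$. Choose $t_k$ strictly decreasing to $0$ with $\sum t_k\|v_k\|<\infty$. Define $\psi=\underline v$ on $(-\infty,0]$, $\psi=v_k$ on $(t_{k+1},t_k]$, and $\psi=v_1$ on $(t_1,\infty)$. Since $\psi$ is increasing, the mapping

$$f(t)=\int_0^t\psi(s)\,ds \tag{8}$$

is continuous and $C$-convex. At $x=0$ we have $S(y^*)=[y^*(\underline v),\phi(y^*)]$. Hence $N(0)=\{y^*\in C^*:\phi(y^*)=0\}$. This set is a face, so it equals $\Phi(0)$. It meets $C^\sharp$ and differs from $C^*$. By Lemma 2.1 and Theorem 3.1, (iii) fails.

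We turn to the last assertion. Sufficiency follows from (ii) and Theorem 3.1. Property (M) is necessary by (iii) and Lemma 2.1(iii). Suppose that $C$ is not normal. Then there are $0\le c_k\le u_k$ with $\|c_k\|=1$ and $u_k\to0$. Put

$$f(t)=\sum_{k\ge1}2^{-k^2}\Big(t-\frac1{k+1}\Big)^+c_k .$$

This mapping is continuous and $C$-convex, takes values in $C$, and vanishes at $0$. So $0\in V_G$. On the other hand,

$$k(k+1)2^{k^2}f(1/k)=c_k+\varepsilon_k,\qquad\|\varepsilon_k\|\le k(k+1)4^{-k}.$$

These vectors lie in $(u_k+\varepsilon_k)-C$, and their norms tend to $1$. Hence $0\notin V_S$. □

**Proposition 3.1.** *A closed cone $C$ with a base in a Banach space $Y$ is normal and has property* (M) *in each of the following cases.*

(a) *$C$ is the positive cone of a Banach lattice $Y$.*

(b) *$Y$ is the self-adjoint part of a $C^*$-algebra and $C$ is its positive cone.*

(c) *$C$ has a bounded base.*

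(d) *$C$ is normal and $Y$ contains no subspace isomorphic to $c_0$.*

**Proof.** Let $(v_k)$ and $\phi$ be as in Definition 3.1. The set

$$\Phi=\{y^*\in C^*:\phi(y^*)=0\}=\{y^*\in C^*:y^*(v_k)\ge0\text{ for all }k\}$$

is a weak\* closed face. Suppose that it contains some $y_0^*\in C^\sharp$. We must show that $\Phi=C^*$. Normality is standard in cases (a) and (b).

(a) The face $\Phi$ contains the order interval $[0,y_0^*]$. By the Riesz–Kantorovich formula,

$$y_0^*(v_k^-)=\sup\{-w^*(v_k):0\le w^*\le y_0^*\}\le0.$$

Thus $v_k^-=0$ for all $k$, and $\Phi=C^*$.

(b) Every weak\* closed face of the quasi-state space containing $0$ consists of the quasi-states which vanish on some hereditary $C^*$-subalgebra [19, Theorem 3.10.7]. For the face determined by $\Phi$ this subalgebra is $\{0\}$, because $y_0^*$ is faithful. Thus $\Phi=C^*$.

In cases (c) and (d) it suffices to show that $(v_k)$ converges. Its limit then lies in $-C$ by (5) and is annihilated by $y_0^*$, so the limit is $0$.

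(c) There is $u^*\in C^*$ with $\|c\|\le u^*(c)$ on $C$. This gives normality, and also $\sum\|v_k-v_{k+1}\|\le u^*(v_1-\underline v)$.

(d) Since $Y^*=C^*-C^*$, we have $\sum|y^*(v_k-v_{k+1})|<\infty$ for every $y^*\in Y^*$. By the Bessaga–Pełczyński theorem [20], a series with this property converges in any Banach space not containing $c_0$. □

By Theorem 3.2, one variable suffices to test coincidence for all bases at once. For a fixed base, no finite number of variables suffices.

**Theorem 3.3.** *Let $Y$ be a Banach space containing a subspace isomorphic to $c_0$, and let $m\ge1$. There are a closed normal cone $C\subset Y$ and a base $B$ of $C$ with the following properties.*

(i) *For every VEPC satisfying* (A) *with $\dim X_0<m$, we have $V_G\cap\operatorname{ri}X_0\subset V_H(B)$.*

(ii) *There is a Lipschitz $C$-convex mapping $f:\mathbb R^m\to Y$ such that $0\in V_G\setminus V_H(B)$ for the unconstrained VOPC with objective $f$.*

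*If $Y$ is isomorphic to $c_0$, then $C$ can be chosen with nonempty interior.*

**Proof.** *The cone.* Enumerate the lexicographically positive vectors of $\mathbb Z^m$ as $z_1,z_2,\dots$, with $z_1=(0,\dots,0,1)$. Put $a_i=z_i/(i|z_i|)$.

Every real vector $z\succ0$ is a finite nonnegative combination of the $a_i$, since it is a convex combination of rational vectors $\succ0$ with the same leading index. Also, a convergent series of vectors $\succeq0$ has sum $\succeq0$, and the sum is $\succ0$ if some term is. Hence the compact convex set

$$\Omega=\Big\{\sum_i\theta_ia_i:\ \theta_i\ge0,\ \sum_i\theta_i\le1\Big\}$$

consists of vectors $\succeq0$. Let $(\lambda_k)$ be a sequence of the vectors $a_i$ in which each of them occurs infinitely often, with $\lambda_1=a_1$.

The space $Y_0=\mathbb R\times\mathbb R^m\times c_0$ is isomorphic to $c_0$. We identify it with a closed subspace of $Y$, and with $Y$ itself if $Y$ is isomorphic to $c_0$. Write its elements as $(s,\tau,u)$, and consider the functionals

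$$q=s,\qquad p_k=s-u_k,\qquad q_k^\pm=s\pm2^{-k}(u_k-\langle\lambda_k,\tau\rangle)\qquad(k\ge1).$$

List all the $p_k$ and $q_k^\pm$ as one sequence $(\pi_i)$. Then $\pi_i\to q$ in the weak\* topology. Define

$$C=\{v\in Y_0:\ \pi_i(v)\ge0\text{ for all }i\}.$$

The operator $Jv=(\pi_i(v))_i$ maps $Y_0$ into the space $\mathbf c$ of convergent sequences. It is an isomorphic embedding. Indeed, $|s|\le\|Jv\|$, $|u_k|\le2\|Jv\|$ and $|\langle\lambda_k,\tau\rangle|\le(2+2^{k+1})\|Jv\|$, and finitely many $\lambda_k$ span $\mathbb R^m$. Moreover, $J(1,0,0)$ is the constant sequence $1$. So $C$ is closed, pointed and normal, and it has nonempty interior in $Y_0$.

A positive functional on a subspace of $\mathbf c$ containing $1$ extends to a positive functional on $\mathbf c$ [17]. Hence the dual cone $C_0^*$ of $C$ in $Y_0^*$ consists of the sums

$$\alpha q+\sum_k\big(\alpha_kp_k+\beta_k^+q_k^++\beta_k^-q_k^-\big) \tag{9}$$

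with nonnegative summable coefficients.

The functional $q$ is strictly positive. For if $(0,\tau,u)\in C$, then $u_k=\langle\lambda_k,\tau\rangle$ for all $k$. Since $u_k\to0$ and each $a_i$ recurs infinitely often, $\langle a_i,\tau\rangle=0$ for all $i$. So $\tau=0$ and $u=0$. We take

$$B=\{v\in C:\ (q+p_1)(v)=1\}.$$

*Proof of* (i). Let $\dim X_0<m$ and $x\in V_G\cap\operatorname{ri}X_0$. Take $\ell:C^*\to\mathbb R^r$ from Lemma 3.1, so that $r<m$.

We first pass to $Y_0$. The annihilator $Y_0^\perp$ lies in $C^*\cap(-C^*)$, hence in $\Phi(x)$. Thus $\ell(y^*)$ depends only on the restriction of $y^*$ to $Y_0$. By (2), $f_x(W\cap L^\perp)\subset Y_0$. So we may regard $\ell$ as a mapping on $C_0^*$, whose zero set $\Phi$ is a weak\* closed face containing a strictly positive functional. By Lemma 2.1(ii), it suffices to prove $q,p_1\in\Phi$.

Suppose that $q\notin\Phi$. As $\Phi$ is closed, the set $I=\{i:\pi_i\in\Phi\}$ is finite. Put $R=\operatorname{span}\{\pi_i:i\in I\}$. The face property and (9) give $\Phi=R\cap C_0^*$.

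Let $Q$ consist of the sums $\theta q+\sum_{i\notin I}\theta_i\pi_i$ with nonnegative coefficients of total $1$. It is convex and weak\* compact, being a continuous image of the set of probability measures on a convergent sequence with its limit. By the face property, $Q$ misses $\Phi$, and therefore misses $R$.

Weak\* separation gives $v\in Y_0$ at which all elements of $R$ vanish and all elements of $Q$ are positive. Then $v\in C\setminus\{0\}$, and every element of $\Phi$ vanishes at $v$. This is impossible, so $q\in\Phi$.

Since $q_k^++q_k^-=2q$, all the $q_k^\pm$ belong to $\Phi$. Extend $\ell$ linearly to $Y_0^*=C_0^*-C_0^*$. For $\lambda\in\mathbb R^m$, let $T\lambda\in\mathbb R^r$ be the value of $\ell$ at the functional $(s,\tau,u)\mapsto\langle\lambda,\tau\rangle$. The identity

$$p_k=q-2^k(q_k^+-q)-\langle\lambda_k,\tau\rangle$$

gives $\ell(p_k)=-T\lambda_k$. Hence $Ta_i\succeq0$ for all $i$, and so $Tz\succeq0$ whenever $z\succ0$.

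As $r<m$, there is $z\succ0$ with $Tz=0$. For small $\varepsilon>0$ we still have $z-\varepsilon a_1\succ0$, because $a_1=(0,\dots,0,1)$. Thus $-Ta_1\succeq0$, and therefore $Ta_1=0$. This says that $\ell(p_1)=0$, that is, $p_1\in\Phi$.

*Proof of* (ii). For $h\in\mathbb R^m$ put

$$\sigma(h)=\max_{\lambda\in\Omega}\langle-\lambda,h\rangle,\qquad\gamma_k(h)=\Big(\sigma(h)+\langle\lambda_k,h\rangle-\frac1k\Big)^+,\qquad\gamma=\sum_k2^{-k}\gamma_k .$$

These functions are convex, nonnegative and $2$-Lipschitz. Each $\gamma_k$ vanishes near $0$, so $\gamma$ has derivative $0$ at $0$. Define

$$f(h)=\big(\sigma(h)+\gamma(h),\ h,\ (u_k(h))_k\big),\qquad u_k(h)=\sigma(h)+\langle\lambda_k,h\rangle-\gamma_k(h).$$

We have $u_k(h)=\min\{\sigma(h)+\langle\lambda_k,h\rangle,1/k\}\in[0,1/k]$. So $f$ is a Lipschitz mapping into $Y_0$ with $f(0)=0$. The functions

$$p_k\circ f=\gamma+\gamma_k-\langle\lambda_k,\cdot\rangle,\qquad q_k^\pm\circ f=(1\pm2^{-k})\sigma+\gamma\mp2^{-k}\gamma_k$$

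are convex, so $f$ is $C$-convex. Since $q\circ f\ge0$, we have $0\in V_G$.

Let $y^*$ be given on $Y_0$ by (9). By dominated convergence, the directional derivative of $y^*\circ f$ at $0$ is $\beta\sigma-\langle\sum_k\alpha_k\lambda_k,\cdot\rangle$ for some $\beta\ge0$. Hence

$$S(y^*)=-\beta\Omega-\sum_k\alpha_k\lambda_k .$$

If $0\in V_H(B)$, then some $y^*\in N(0)$ restricts to an element of $p_1+C_0^*$, and so has a representation (9) with $\alpha_1\ge1$. But then every element of $S(y^*)$ is $\prec0$, contrary to (1). Thus $0\notin V_H(B)$. □

For the bifunction $F(x,y)=f(y-x)$, with $f$ as in (ii), we even get $V_G=\mathbb R^m$ and $V_H(B)=V_S=\emptyset$. Combining Theorem 3.2, Proposition 3.1(d) and Theorem 3.3 gives the following characterization.

**Corollary 3.1.** *A Banach space $Y$ contains no subspace isomorphic to $c_0$ if and only if the equality $V_G\cap\operatorname{ri}X_0=V_S\cap\operatorname{ri}X_0$ holds for every closed normal cone $C\subset Y$ with a base and every VEPC satisfying* (A) *with $\dim X_0<\infty$.*

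## 4. Application

We now derive a multiplier rule for superefficient solutions in which the base may be unbounded and $\operatorname{int}C^*$ may be empty. We then turn to vector optimization and give examples.

Call $y^*\in C^*$ a *multiplier at* $x$ if there is $z^*\in-K^*$ such that $z^*(g(x))=0$ and

$$y^*(F(x,y))+z^*(g(y))\ge0\qquad\text{for all }y\in X_0 .$$

**Theorem 4.1.** *Let $Y$ be a Banach space, and let $C$ be normal with property* (M)*, for instance as in Proposition* 3.1*. Let* (A) *hold, let $\dim X_0<\infty$, and let $x\in A\cap\operatorname{ri}X_0$. The following are equivalent.*

(i) *$x$ is a superefficient solution to the VEPC.*

(ii) *Some $y^*\in C^\sharp$ is a multiplier at $x$.*

(iii) *For every $u^*\in C^*$, some $y^*\in u^*+C^*$ is a multiplier at $x$.*

**Proof.** Theorem 3.1 of [1], applied to the scalar bifunction $y^*\circ F$, shows that the multipliers at $x$ are exactly the elements of $N(x)$. So (ii) means $x\in V_G$, and (iii) means $\Phi(x)=C^*$. Apply Theorems 3.1 and 3.2. □

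**Corollary 4.1.** *Let $Y$ and $C$ be as in Theorem* 4.1*. Let $X_0\subset\mathbb R^n$ be open and convex, let $f:X_0\to Y$ be $C$-convex, and let $g$ be as in* (A)*. Then the superefficient solutions to the VOPC are exactly the minimizers on $A$ of the functions $y^*\circ f$ with $y^*\in C^\sharp$. In particular, they exist if $A$ is compact.*

**Proof.** Apply Theorem 4.1 to $F(x,y)=f(y)-f(x)$. Each $y^*\circ f$ is convex on the open set $X_0$, hence continuous. □

**Example 4.1.** Let $Y=C[0,1]$ with its usual cone, $X_0=\mathbb R$, $K=\mathbb R_+^2$ and $g(y)=(y,1-y)$. Put $f(y)(t)=|y-t|$.

Each $x\in A=[0,1]$ minimizes $y\mapsto\int|y-t|\,d\mu(t)$, where $\mu$ is Lebesgue measure plus the unit mass at $x$. This measure is strictly positive, so $V_S=[0,1]$ by Corollary 4.1. The rule in [1, Corollary 3.1] does not apply, since the cone has no bounded base.

For $0<x<1$, there is also no vector subgradient of $f$ at $x$. Such a subgradient would be a continuous function equal to $\operatorname{sgn}(x-t)$ for $t\ne x$.

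In the last two examples, $Y$ is a Banach space and $B$ is any base with $C^\sharp\neq C^\Delta(B)$. Every base of the positive cone of $\ell_p$, $1\le p<\infty$, has this property. Choose $y_0^*\in C^\sharp\setminus C^\Delta(B)$, points $b_k\in B$ with $y_0^*(b_k)\le2^{-k}$, and $c\in C$ with $y_0^*(c)=1$.

**Example 4.2.** *The dimension must be finite.* Let $X=X_0=A$ be any infinite dimensional normed space, with a biorthogonal system $(x_k,x_k^*)_{k\ge1}$. Put $z_k=y_0^*(b_k)c-b_k$. For sufficiently small $\varepsilon_k>0$, the formula

$$Th=\sum_k\varepsilon_kx_k^*(h)z_k$$

defines a bounded linear operator $T:X\to Y$. Consider the vector variational inequality given by $F(x,y)=T(y-x)$.

Since $y_0^*\circ T=0$, we have $V_G=X$. If $y^*\in C^\Delta(B)$, then $y^*(Tx_k)<0$ for large $k$. Hence $V_H(B)=V_S=\emptyset$.

**Example 4.3.** *The point must lie in $\operatorname{ri}X_0$.* Let $X_0=A=[0,1]$, and define $f$ on $[0,1]$ by (8) with $v_k=c-b_1-\dots-b_k$. Then $f$ is continuous and $C$-convex.

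Since $y_0^*(v_k)\ge0$ for all $k$, we have $y_0^*\circ f\ge0$. If $y^*\in C^\Delta(B)$, then $y^*(v_k)\to-\infty$, so $y^*(f(t))<0$ for small $t>0$. Hence the endpoint $0$ belongs to $V_G\setminus V_H(B)$.
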